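# On hiding the support of Bernoulli Gaussian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lossy description of an i.i.d. Bernoulli-$p$ Gaussian sequence carries information about where the non-zero entries are. Chang viewed the encoder as a channel whose input is this support, and bounded its randomized capacity from below. We determine the infimum $C(D)$ of this capacity over all lossy coding systems with squared error distortion $D$, for every $0<p<1$ and $D>0$. It equals the infimal information rate about the support, is given by a Gaussian integral with two parameters, and is positive exactly when $D<p(1-p)$. For fixed $D$ in this range no system of finite rate $R$ attains it, and the least excess is asymptotic to an explicit multiple of $e^{-2R/p}$. As $D\to0$ with $p$ fixed, the information that can be hidden is asymptotic to $(2p^2D/9\pi)^{1/3}\log\frac1D$. In the same limit, a rate $\rho>0$ above $H(p)+\frac p2\log\frac pD$ buys the fraction $(1-e^{-2\rho/p})^{1/3}$ of this amount.

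## I. The lossy coding channel and some simple bounds on its capacity

**Notations:** logarithms are natural, $0<p<1$ and $q=1-p$. We write $H$ for entropy and for the binary entropy function, $h$ for differential entropy, $\mathrm{KL}$ for divergence and $\mathrm{kl}$ for binary divergence. The $N(0,1)$ density and distribution function are $\varphi$ and $\Phi$, and $Z\sim N(0,1)$ is independent of everything else.

Let $X=BS$, where $B$ is Bernoulli-$p$ and $S\sim N(0,1)$ is independent of $B$. A sequence $X^n$ of independent copies is a standard model of a sparse signal, and $B^n$ is its support. To bound the rate distortion function $R(D,p)$ of this source, Chang [1] showed that a sufficiently accurate encoder lets messages pass through the support.

We take the side of the encoder. Suppose that it wants to describe the signal and conceal the support. How much can it conceal, how should it do so, and what does this cost in rate?

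### A. Lossy coding systems and their randomized capacity

**Definition 1.** An $(R,D)$ *system* is a sequence of encoders $f_n:\mathbb R^n\to\{1,\dots,N_n\}$ and decoders $g_n$ such that $\limsup\frac1n\log N_n\le R$ and, with $A=f_n(X^n)$ and $\hat X^n=g_n(A)$,
$$\Pr\Big(\frac1n\sum_i(X_i-\hat X_i)^2\ge D+\delta\Big)\to0\quad\text{for every }\delta>0 .$$

The *lossy coding channel* of a system maps a binary word $c$ to $f_n(c_1S_1,\dots,c_nS_n)$.

**Definition 2** ([1, Definition 3]). Draw $\lceil e^{nr}\rceil$ codewords with i.i.d. Bernoulli-$p$ entries, known to a sender and a receiver. The *randomized capacity* $\tilde R_p$ of a system is the supremum of the rates $r$ at which a uniform message can be sent over its lossy coding channel with vanishing average error probability.

For $D>0$ we study
$$C(R,D)=\inf\{\tilde R_p:\ (R,D)\text{ systems}\},\qquad C(D)=\inf_{R<\infty}C(R,D),$$
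with $\inf\emptyset=\infty$.

### B. Review of earlier work

Lemmas 4 and 5 of [1] state that every system with distortion $D$ satisfies
$$R_i(D,p)\le\tilde R_p\le\liminf_n\tfrac1nI(A;B^n).\tag{1}$$
The second inequality comes from Fano's inequality. In the first,
$$R_i(D,p)=\max_{L\ge0}\min_{U,r}\ (u+r)\,\mathrm{kl}\Big(\max\Big\{\frac u{u+r},p\Big\}\Big\|\,p\Big),\qquad u=p\Pr(|S|>U),$$
where the minimum is over $U\ge L$ and $0\le r\le q$ with
$$rL^2+pE[(|S|-L)^2;\,L<|S|<U]\le D.$$
Chang notes that this bound is not tight. We know of no later determination of the capacity.

If the sender controls the whole source sequence, the worst-case capacity is the rate distortion function [2]. Here the sender controls only $B^n$. For finite alphabets, Yamamoto [3] gave a single-letter description of the tradeoff between rate, distortion and the information revealed about a hidden variable, and examples are evaluated in [4]. Our Lemma 1 adapts that description. The main work is in solving it.

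Zero leakage at unlimited rate is studied in [5] and, as a Wasserstein barycenter problem, in [6]. The threshold $pq$ below is the barycenter cost of a point mass at $0$ and $N(0,1)$, as that theory suggests. Filling zero positions with false entries has been used to protect sparse codes in [7].

For $R(D,p)$ itself, see [8]–[11]. In particular, the bound
$$R(D,p)\le H(p)+\tfrac p2\log\tfrac pD,\qquad 0<D\le p,\tag{2}$$
is known to be tight as $D\to0$. We claim nothing new about that limit.

### C. Two simple facts

The following propositions are proved in Appendix A.

**Proposition 1.** $R_i(D,p)\le p\log\frac1p$ for all $D$, and $R_i(D,p)=0$ for $D\ge pq/(1+2\sqrt{pq})$.

**Proposition 2** (Complete hiding). For $R\ge0$, $C(R,D)=0$ if and only if $D\ge pq+p^2e^{-2R/p}$.

The rest of the paper deals with $D<pq$, where some leakage is unavoidable.

## II. The exact capacity and the rate needed to approach it

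For $\lambda,\mu>0$ define
$$\psi(y)=e^{-\mu-\lambda y^2},\qquad M(s)=\max_{y\in\mathbb R}\big\{-\log(1-\psi(y))-\lambda(s-y)^2\big\}.\tag{3}$$
Let $T(s)$ be the maximizer, which by Lemma 2 is unique for all but at most two values of $s$. Put
$$w(s)=\frac1{e^{\mu+\lambda T(s)^2}-1},\qquad \Gamma(\lambda,\mu,D)=\lambda D+q\mu+pE\,M(S),$$
and let $G(w)=(1+w)\log(1+w)-w\log w$.

**Theorem 1** (Main theorem: the capacity). If $D\ge pq$, then $C(D)=0$. If $0<D<pq$, exactly one pair $\lambda,\mu>0$ satisfies
$$pE\,w(S)=q,\qquad pE\Big[\frac{S^2w(S)}{1+w(S)}\Big]=D.\tag{4}$$
For this pair $C'(D)=-\lambda$ and
$$C(D)=H(p)-pE\,G(w(S))=H(p)-\min_{\lambda',\mu'>0}\Gamma(\lambda',\mu',D)>0.\tag{5}$$
On every system with distortion $D$, all rates below $C(D)$ are achieved by choosing the codeword $c$ that maximizes
$$\sum_i c_i\log\Big[\frac qp\big(e^{\mu+\lambda\hat X_i^2}-1\big)\Big].\tag{6}$$
For all $D>0$, $C(D)$ is also the infimum of $\liminf\frac1nI(A;B^n)$ over systems with distortion $D$.

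The function $w$ counts decoys. A non-zero entry $s$ is reported as $T(s)=s/(1+w(s))$, and on average $w(s)$ zero entries are reported with the same value. The first equation in (4) uses up all the zeros, and the second uses up the distortion.

**Theorem 2** (The cost in rate). Fix $0<D<pq$ and take $\lambda,\mu,T$ from Theorem 1. Let $\kappa=1-e^{-\mu}$ and $\gamma=\exp E\log T'(S)$. Then $\kappa\le\gamma<\infty$, and
$$C(R,D)-C(D)\ge p\lambda\kappa\,e^{-2(R-C(D))/p}\quad\text{for every }R,\tag{7}$$
$$C(R,D)-C(D)\sim p\lambda\gamma\,e^{-2(R-C(D))/p}\quad\text{as }R\to\infty.\tag{8}$$

**Theorem 3** (Sparse signals and low distortion).

(a) For $0<D<p$, define $t$ by $pE[S^2;|S|\le t]=D$ and let $\eta=p\Pr(|S|\le t)$. If $\eta\le e^{-5}q$, then
$$0\le H(p)-C(D)-\eta\log\frac{eq}\eta\le\frac{11\eta^2}q\log\frac q\eta.\tag{9}$$

(b) Fix $p$ and $\rho>0$. Let $R_D=H(p)+\frac p2\log\frac pD+\rho$ and $\theta=1-e^{-2\rho/p}$. As $D\to0$,
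$$C(R_D,D)=C(\theta D)+O\big(\sqrt D\log\tfrac1D\big).\tag{10}$$

*Proof.* Theorem 1 follows from Lemmas 1, 4 and 5, Theorem 2 from Lemmas 2, 6 and 7, and Theorem 3 from Lemmas 8 and 9. $\blacksquare$

The argument has five parts. Section III reduces the problem to one letter. Section IV solves it at unlimited rate, and Section V analyzes the decoder (6). Section VI restores the rate constraint, and Section VII proves Theorem 3.

## III. First step: reducing $C(R,D)$ to a single letter

A *test channel* is a real random variable $Y$ jointly distributed with $(B,X)$, with finite distortion $D_Y=E(X-Y)^2$. A subscript $0$ or $1$ on $E$, $I$ or $h$ denotes conditioning on that value of $B$. Since $X$ determines $B$ almost surely,
$$I(X;Y)=I(B;Y)+pI_1(S;Y).\tag{11}$$

**Lemma 1.** For $D>0$,
$$C(R,D)=\min\{I(B;Y):\ I(X;Y)\le R,\ D_Y\le D\},\tag{12}$$
where both sides are infinite if the set is empty, and
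$$C(D)=\inf\{I(B;Y):\ D_Y\le D\}.\tag{13}$$
Both formulas remain true if $\tilde R_p$ is replaced by $\liminf\frac1nI(A;B^n)$ in the definition of $C$.

*Proof.* Let $I^*$ be the infimum on the right of (12).

*Lower bound.* We use a change of measure, as in [12]. Take an $(R,D)$ system and put
$$\imath=\log\frac{P(B^n,A)}{P(B^n)P(A)}.$$
We claim that $\Pr(\imath\le nr)\to0$ for every $r<I^*$.

Suppose not. Then there are $\alpha>0$ and $\delta_n\to0$ such that, along a subsequence, the event that $\imath\le nr$ and the distortion is at most $D+\delta_n$ has probability at least $\alpha$. Let $Q$ be the law conditioned on this event, and let $V=(B,X)$. Since $dQ/dP\le1/\alpha$,
$$\begin{aligned}
\mathrm{KL}(Q_{V^n}\|P_{V^n})&\le\log\tfrac1\alpha,\\
\mathrm{KL}(Q_{V^nA}\|P_{V^n}\times Q_A)&\le\log\tfrac1\alpha+\log N_n,\\
\mathrm{KL}(Q_{B^nA}\|P_{B^n}\times Q_A)&\le\mathrm{KL}(Q_{B^nA}\|P_{B^nA})+E_Q\imath\le\log\tfrac1\alpha+nr.
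\end{aligned}$$
Let $\nu$ be the law under $Q$ of $(V_J,\hat X_J)$, with $J$ a uniform index, and call its coordinates $(V,Y)$. Divergence from a product measure is superadditive. Together with data processing, this gives
$$\mathrm{KL}(\nu_V\|P_V)\to0,\quad\mathrm{KL}(\nu_{VY}\|P_V\times\nu_Y)\le R+o(1),\quad\mathrm{KL}(\nu_{BY}\|P_B\times\nu_Y)\le r+o(1).$$
Also $E_\nu(X-Y)^2\le D+\delta_n$, so these laws are tight. Divergence and distortion are lower semicontinuous under weak convergence. A limit point is therefore a feasible test channel with $I(B;Y)\le r$, a contradiction. The same compactness argument shows that $I^*$ is attained when it is finite.

At rate $r'<r$, threshold decoding on $\imath$ has error probability at most $\Pr(\imath\le nr)+\lceil e^{nr'}\rceil e^{-nr}$. Hence $\tilde R_p\ge I^*$.

*Upper bound.* Let $Y$ attain $I^*$. Choose finite-valued quantizations $\bar X$ of $X$ and $\bar Y$ of $Y$, each within $\epsilon$ in $L^2$, such that $\bar X$ determines $B$. Joint typicality encoding [15] gives deterministic codes with $\log N_n\le n(I(\bar X;\bar Y)+\epsilon)$ for which the joint type of $(\bar X^n,\hat X^n)$ tends in probability to the law of $(\bar X,\bar Y)$. They form an $(R+\epsilon,(\sqrt D+3\epsilon)^2)$ system. Moreover
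$$\begin{aligned}
\tfrac1nI(A;B^n)&\le\tfrac1n\log N_n-\tfrac1nI(A;\bar X^n|B^n)\\
&\le I(\bar X;\bar Y)+\epsilon-H(\bar X|B)+H(\bar X_J|B_J,\hat X_J)\ \longrightarrow\ I(B;\bar Y)+\epsilon .
\end{aligned}$$
Letting $\epsilon\to0$ slowly with $n$ gives an $(R,D)$ system with $\limsup\frac1nI(A;B^n)\le I^*$. With the second inequality of (1), this proves both versions of (12).

The right side of (13) is finite and convex in $D$, hence continuous for $D>0$. A test channel with $D_Y<D$ can be quantized to one with finite rate, distortion at most $D$ and no larger $I(B;Y)$. This proves (13). $\square$

## IV. Minimizing $I(B;Y)$: shrinkage and decoys

We begin with the shape of $T$. The proof is in Appendix B.

**Lemma 2.** For $\lambda,\mu>0$ there is $\tau>0$ such that the maximizer in (3) is unique for $|s|\ne\tau$. The map $T$ is odd and strictly increasing. Off $\pm\tau$ it is continuously differentiable, with $T'\ge\kappa=1-e^{-\mu}$ and $E\,T'(S)<\infty$, and $T'(s)\to1$ as $|s|\to\infty$. It is continuous if $\mu\ge\mu_*=\log2-\frac12$, and it jumps at $\pm\tau$ if $\mu<\mu_*$.

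Next we use $\psi(y)$ as a trial value of $\Pr(B=0|Y=y)$. Its Gaussian form makes the contribution of the zero entries depend only on their distortion. Define
$$\Delta(s,y)=M(s)+\log(1-\psi(y))+\lambda(s-y)^2\ \ge0.$$

**Lemma 3.** For every test channel and all $\lambda,\mu>0$,
$$I(B;Y)=H(p)-\Gamma(\lambda,\mu,D_Y)+E\,\mathrm{kl}\big(\Pr(B=0|Y)\,\|\,\psi(Y)\big)+pE_1\Delta(S,Y).\tag{14}$$

*Proof.* The sum of $H(B|Y)$ and the divergence term is the cross entropy
$$qE_0[\mu+\lambda Y^2]+pE_1[-\log(1-\psi(Y))].\tag{15}$$
Substitute $-\log(1-\psi(Y))=M(S)+\lambda(S-Y)^2-\Delta(S,Y)$. All terms are finite, since $0\le M\le-\log\kappa$. $\square$

**Lemma 4.** $C(D)=0$ for $D\ge pq$. For $0<D<pq$, equations (4) have exactly one solution, (5) holds with the minimum attained at that solution, and $C'(D)=-\lambda$. The minimizing test channel in (13) is unique. As $D$ increases from $0$ to $pq$, $\lambda$ decreases from $\infty$ to $0$ and $\mu$ increases from $0$ to $\log\frac1q$, both strictly and continuously.

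*Proof.* Consider the function
$$G(w)-w(\mu+\lambda y^2)-\lambda(s-y)^2$$
of $w\ge0$ and $y$. For fixed $y$, its unique maximizer is $w=\psi(y)/(1-\psi(y))$, and the maximum is the expression in (3). For fixed $w$, its unique maximizer is $y=s/(1+w)$. Hence $T(s)=s/(1+w(s))$, and $w(s)$ is the maximizer, unique for $|s|\ne\tau$, in
$$M(s)=\max_{w\ge0}\Big\{G(w)-\mu w-\lambda s^2\frac w{1+w}\Big\}.\tag{16}$$
We use (16) to extend $w$ to $\lambda=0$, where $w\equiv1/(e^\mu-1)$.

*Solving the first equation.* We have $0<w(s)\le1/(e^\mu-1)$, and limits of maximizers are maximizers. By dominated convergence, both expectations in (4) are continuous in $(\lambda,\mu)\in[0,\infty)\times(0,\infty)$.

The two penalties in (16) increase with $w$, so $w(s)$ is nonincreasing in $\lambda$ and in $\mu$. For $s\ne0$ the decrease is strict, because of the stationarity equation
$$\log(1+1/w)=\mu+\lambda s^2/(1+w)^2.$$
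As $\mu\to\infty$, $E\,w(S)\to0$. As $\mu\to0$, $E\,w(S)\to\infty$, because $G(w(s))\ge M(s)\ge-\log\kappa-\lambda s^2$.

Thus $pE\,w(S)=q$ has a unique solution $\mu(\lambda)$, which is continuous and strictly decreasing, with $\mu(0)=\log\frac1q$. Let $D(\lambda)$ be the left side of the second equation in (4) along this curve. It is continuous, and $D(0)=pq$.

*The test channel.* On $B=1$ let $Y_\lambda=T(S)$. On $B=0$ let $Y_\lambda=T(S')$, where $S'$ has density $\frac pq\,w\varphi$. The distortion is
$$pE[(S-T(S))^2+w(S)T(S)^2]=D(\lambda).$$
For $\lambda=0$ we have $T(s)=ps$, and $Y_0$ is independent of $B$. So $C(D)=0$ for $D\ge pq$.

Let $\lambda>0$. Since $T$ is injective,
$$\Pr(B=0|Y_\lambda=T(s))=\frac{w(s)}{1+w(s)}=\psi(T(s)).$$
It follows that $H(B|Y_\lambda)=pE\,G(w(S))$. Also $I(B;Y_\lambda)>0$, because this posterior is not constant.

The last two terms of (14) vanish for $Y_\lambda$. They vanish for no other test channel: the last forces $Y=T(S)$ on $B=1$, and the posterior then determines the law of $Y$ on $B=0$. So $Y_\lambda$ is the unique minimizer of $I(B;Y)+\lambda D_Y$. Together with (14) for other pairs $\lambda',\mu'$, this proves (5) at $D=D(\lambda)$. It also shows that $-\lambda$ is a subgradient of $C$ there.

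*Solving the second equation.* Comparison with $Y=X$ gives $\lambda D(\lambda)\le H(p)$, so $D(\lambda)\to0$ as $\lambda\to\infty$. If $D(\lambda_1)=D(\lambda_2)$ with $\lambda_1,\lambda_2>0$, uniqueness makes the two channels, and hence their posteriors, equal. This forces $\lambda_1=\lambda_2$. Thus $D(\cdot)$ is a decreasing homeomorphism of $(0,\infty)$ onto $(0,pq)$. A convex function with a continuous choice of subgradient is differentiable, so $C'=-\lambda$.

Finally, $D(\lambda)\to0$ implies $w(S)\to0$ in probability. If $\mu(\lambda)$ stayed away from $0$, then $w$ would be bounded and $E\,w(S)$ would tend to $0$, contrary to (4). $\square$

## V. One decoder for all lossy coding systems

**Lemma 5.** Let $0<D<pq$. On every system with distortion $D$, the rule (6) has vanishing error probability at every rate $r<C(D)$.

*Proof.* Up to a term that does not depend on $c$, the sum (6) equals
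$$\ell(c)=\sum_{i:c_i=0}\log\frac{\psi(\hat X_i)}q+\sum_{i:c_i=1}\log\frac{1-\psi(\hat X_i)}p .$$
For the transmitted word $B^n$, the definition (3) gives
$$\ell(B^n)\ge\sum_i\big[-\log P_B(B_i)-(1-B_i)\mu-B_iM(S_i)\big]-\lambda\sum_i(X_i-\hat X_i)^2 .$$
Take $r<r'<C(D)=H(p)-\Gamma(\lambda,\mu,D)$. By the law of large numbers and Definition 1, $\ell(B^n)>nr'$ with probability tending to one.

Any other codeword $c$ is independent of $\hat X^n$, so $E\,e^{\ell(c)}=1$. By Markov's inequality, the probability that one of them scores at least $nr'$ is at most $\lceil e^{nr}\rceil e^{-nr'}\to0$. $\square$

## VI. Lower and upper bounding $C(R,D)-C(D)$

Fix $0<D<pq$ and the solution of (4). The idea is to treat $\Delta$ as a distortion measure for the source $S$. Near $y=T(s)$ it is quadratic with weight $\lambda T'(s)$, and the constant in (8) has the form found by Linder and Zamir [13] for locally quadratic measures. We give direct proofs, because $T$ may jump and the divergence term in (14) must also be controlled.

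**Lemma 6.** Inequality (7) holds, and as $R\to\infty$,
$$C(R,D)-C(D)\ge(1-o(1))\,p\lambda\gamma\,e^{-2(R-C(D))/p}.$$

*Proof.* We may assume that $\epsilon=C(R,D)-C(D)$ is finite. Let $Y$ attain (12). By (14) and (11),
$$E_1\Delta(S,Y)\le\epsilon/p,\qquad I_1(S;Y)\le(R-C(D))/p.\tag{17}$$

The function $M(s)+\lambda s^2$ is a maximum of affine functions and has derivative $2\lambda T(s)$ off $\pm\tau$. So $\Delta(\cdot,y)$ is convex with derivative $2\lambda(T(s)-y)$. Let $\hat s=\hat s(y)$ be the point with $T(\hat s-)\le y\le T(\hat s+)$. Since $\Delta(\hat s,y)\ge0$ and $T$ is increasing,
$$\Delta(s,y)\ge2\lambda\int_{\hat s}^s(s-u)T'(u)\,du\ge\lambda\kappa(s-\hat s)^2.\tag{18}$$
The Gaussian rate distortion function now gives
$$e^{-2I_1(S;Y)}\le E_1(S-\hat s(Y))^2\le\frac\epsilon{p\lambda\kappa}.\tag{19}$$
With (17), this is (7). In particular $\epsilon>0$, and $\epsilon\to0$ as $R\to\infty$ by the definition of $C(D)$.

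For $m\ge1$ put
$$k(s)=\min\Big\{m,\ \inf_{|u|\ne\tau}\big(T'(u)+m|s-u|\big)\Big\}.$$
This function is $m$-Lipschitz. Off $\pm\tau$ it satisfies $\kappa\le k\le T'$, and it increases to $T'$ as $m\to\infty$. By (18),
$$\Delta(\hat s+z,y)\ge\lambda z^2\max\{\kappa,\ k(\hat s)-m|z|\}.$$
Let $\beta=p/(2\epsilon)$ and rescale $z$ by $\sqrt\beta$. Since $k(\hat s)\in[\kappa,m]$, dominated convergence gives, uniformly in $y$,
$$\int e^{-\beta\Delta(s,y)}ds\le(1+o(1))\sqrt{\frac\pi{\beta\lambda k(\hat s)}}.$$
By Gibbs' inequality and (17),
$$\begin{aligned}
h_1(S|Y)&\le\beta E_1\Delta(S,Y)+E_1\log\int e^{-\beta\Delta(s,Y)}ds\\
&\le\tfrac12\log\frac{2\pi e\,\epsilon}{p\lambda}-\tfrac12E_1\log k(\hat s(Y))+o(1).
\end{aligned}$$
Since $\log k$ is Lipschitz, (19) lets us replace $\hat s(Y)$ by $S$ at a cost $o(1)$. Therefore
$$I_1(S;Y)\ge\tfrac12\log\frac{p\lambda}\epsilon+\tfrac12E\log k(S)-o(1).$$
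Combine this with (17), let $R\to\infty$, and then let $m\to\infty$. $\square$

**Lemma 7.** As $R\to\infty$,
$$C(R,D)-C(D)\le(1+o(1))\,p\lambda\gamma\,e^{-2(R-C(D))/p}.$$

*Proof.* We blur $S$ without changing its law, in the spirit of distribution preserving quantization [14], and without crossing $\pm\tau$. Fix $0<\xi<1$. Below, $o(1)$ refers to a parameter $\delta\to0$, and the constants in $O(\xi)$ are absolute.

*The blur.* Choose a finite union $K$ of compact intervals, avoiding $\pm\tau$, such that
$$\int_{K^c}\varphi\,\big(1+|\log\varphi|+T'+|\log T'|\big)\le\xi.$$
Split $K$ into finitely many intervals $J_j$ on which $\varphi$ and $T'$ are within a factor $e^\xi$ of constants $\varphi_j$ and $t_j$. Split $K^c$ into *small cells* by cutting at $\pm\tau$ and at the multiples of $\sqrt\delta$. Define $\tilde S$ as follows.

- If $S$ lies in a small cell, draw $\tilde S$ independently from the law of $S$ conditioned on that cell.
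- If $S\in J_j$, put $v_j=\delta\varphi_j^2/t_j$. Fold $\Phi(S)+\sqrt{v_j}Z$ into the interval $\Phi(J_j)$ by repeated reflection at its endpoints, and call the result $\Phi(\tilde S)$.

The folded Gaussian kernel is symmetric, and $\Phi(S)$ is uniform on $\Phi(J_j)$ given $S\in J_j$. Hence $(S,\tilde S)$ is exchangeable.

Modify $Y_\lambda$ by reporting $T(\tilde S)$ on $B=1$. The joint law of $(B,Y)$ does not change, so $I(B;Y)=C(D)$.

*Distortion.* By exchangeability, the distortion increases by
$$\zeta=pE[(S-\tilde S)(T(S)-T(\tilde S))].$$
Folding is 1-Lipschitz, so given $S\in J_j$ the expectation is at most $e^{3\xi}\delta$. A small cell $c$ contributes at most $\delta\sup_c\varphi\int_cT'$ to the expectation. By dominated convergence these contributions sum to at most $\delta(\xi+o(1))$. Thus
$$\zeta\le p\delta\,(1+O(\xi)+o(1)).\tag{20}$$

*Rate.* Let $P_j=\Pr(S\in J_j)$. Both $S$ and $\tilde S$ determine the piece of the partition in which they lie, so
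$$I(S;\tilde S)=-\sum_{c\text{ small}}\Pr(c)\log\Pr(c)+\sum_jP_j\big[I(S;\tilde S|S\in J_j)-\log P_j\big].$$
The first term is $\frac12\Pr(K^c)\log\frac1\delta-\int_{K^c}\varphi\log\varphi+o(1)$, by Riemann sums; only a bounded number of cells are shorter than $\sqrt\delta$. By data processing,
$$\begin{aligned}
I(S;\tilde S|S\in J_j)&\le h\big(\Phi(S)+\sqrt{v_j}Z\,\big|\,S\in J_j\big)-\tfrac12\log(2\pi ev_j)\\
&=\log P_j-\tfrac12\log(2\pi ev_j)+o(1).
\end{aligned}$$
Adding these and using $-\int\varphi\log\varphi=\frac12\log2\pi e$, we get
$$I(S;\tilde S)\le\tfrac12\log\frac\gamma\delta+O(\xi)+o(1).\tag{21}$$
By (11), the modified channel has $I(X;Y)\le C(D)+pI(S;\tilde S)$.

*Removing the extra distortion.* Since $C'(D)=-\lambda$, there are $\omega>0$ and a test channel of finite rate, both independent of $\delta$, with distortion at most $D-\omega$ and $I(B;Y)\le C(D)+(1+\xi)\lambda\omega$. Use that channel with probability $\zeta/(\zeta+\omega)$, and the modified channel otherwise.

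The mixture has distortion at most $D$. Mutual information is convex in the channel, so the rate rises by at most $o(1)$ and
$$I(B;Y)\le C(D)+(1+\xi)\lambda\zeta.$$
Take $\delta=\gamma\exp(-2(R-C(D))/p+c_0\xi)$ with a large absolute constant $c_0$. By (21) the rate is at most $R$ for large $R$. Apply (20) and let $\xi\to0$. $\square$

## VII. Hard thresholding is nearly optimal when $\eta/q$ is small

**Lemma 8.** Under the assumptions of Theorem 3(a), let $\mu=\eta/q$, $\Lambda=\log\frac1\mu$ and $\lambda=\Lambda/t^2$. Then
$$\eta(1+\Lambda)\le H(p)-C(D)\le\Gamma(\lambda,\mu,D)\le\eta(1+\Lambda)+11\eta\mu\Lambda.\tag{22}$$

*Proof.* The channel $Y=X\,1(|X|>t)$ has distortion $D$ and $H(B|Y)=\eta\,G(1/\mu)$. Since $G(w)\ge1+\log w$, the first inequality follows. The second follows from (14).

For the third, let $\epsilon_0=e^2\mu(\Lambda+1)$. Appendix C shows that, for $\Lambda\ge5$,
$$M(s)+\lambda s^2\le\Lambda+\epsilon_0\quad(|s|\le t),\qquad M(s)\le\epsilon_0e^{-(\lambda s^2-\Lambda)/2}\quad(|s|\ge t).\tag{23}$$
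Hence
$$\Gamma(\lambda,\mu,D)\le\eta+\eta(\Lambda+\epsilon_0)+2pt\varphi(t)\,\epsilon_0\int_1^\infty e^{-\Lambda(u^2-1)/2}du .$$
Here $2pt\varphi(t)\le\eta$, and the integral is at most $1/\Lambda$. Finally $\epsilon_0(1+1/\Lambda)\le1.44e^2\mu\Lambda\le11\mu\Lambda$. $\square$

**Lemma 9.** Under the assumptions of Theorem 3(b), (10) holds.

*Proof.* Take $t,\eta,\mu,\Lambda,\lambda$ from Lemma 8 for the distortion $\theta D$. Then $t$, $\eta$ and $\mu$ are of order $D^{1/3}$, and $\lambda$ is of order $D^{-2/3}\log\frac1D$. The four members of (22) differ by $O(D^{2/3}\log\frac1D)$. Put $v=(1-\theta)D/p$, so that $R_D=H(p)+\frac p2\log\frac1v$.

*Upper bound.* Let $Y=0$ if $|X|\le t$, and $Y=X+\sqrt vZ$ otherwise. Then $D_Y\le\theta D+pv=D$ and $H(B|Y)\ge\eta(1+\Lambda)$. Also
$$I(X;Y)\le H(p-\eta)+\frac{p-\eta}2\log\Big(1+\frac p{(p-\eta)v}\Big)=R_D-\frac\eta2\log\frac1v+O(\eta),$$
which is below $R_D$ for small $D$. So $C(R_D,D)\le C(\theta D)+O(D^{2/3}\log\frac1D)$.

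*Lower bound.* Let $Y$ attain $C(R_D,D)$. We first show that the large entries use up almost $(1-\theta)D$ of the distortion. Put
$$\mathcal E=\{|S|>D^{1/4}\},\qquad\alpha=\Pr(\mathcal E^c)=O(D^{1/4}),\qquad D_2=pE_1[(S-Y)^2;\mathcal E].$$
By Lemma 8, $I(B;Y)\ge H(p)-O(D^{1/3}\log\frac1D)$. Using (11) and then the Shannon lower bound conditionally on $\mathcal E$,
$$\tfrac12\log\tfrac1v+O\big(D^{1/3}\log\tfrac1D\big)\ge I_1(S;Y)\ge(1-\alpha)\Big[h(S|\mathcal E)-\tfrac12\log\frac{2\pi eD_2}{p(1-\alpha)}\Big].$$
Since $h(S|\mathcal E)=\frac12\log2\pi e+O(\alpha)$, this gives
$$D_2\ge(1-\theta)D-O\big(D^{5/4}\log\tfrac1D\big).\tag{24}$$

Now bound $H(B|Y)$ by (15), and use (3) only on $\mathcal E^c$. As $M\ge0$,
$$H(B|Y)\le\Gamma(\lambda,\mu,D-D_2)+pE_1[-\log(1-\psi(Y));\mathcal E].$$
By (24) and (22), the first term is at most $H(p)-C(\theta D)+O(D^{7/12}\log^2\frac1D)$.

For the second term there are two cases. Where $|Y|\ge D^{1/4}/2$, we have $\psi(Y)\le e^{-\lambda\sqrt D/4}$, which is smaller than every power of $D$. On the rest of $\mathcal E$ we have $|S-Y|>D^{1/4}/2$. This has probability $O(\sqrt D)$ by Markov's inequality, and the integrand is at most $-\log(1-e^{-\mu})=O(\log\frac1D)$. So the second term is $O(\sqrt D\log\frac1D)$. $\square$

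## VIII. Discussions and numerical results

### A. Properties of $C(D)$

The optimal way to hide the support changes its form at a critical sparsity.

**Corollary 1.** If $p\le1-\sqrt e/2\approx0.1756$, the optimal map $T$ has a jump for every $0<D<pq$. For larger $p$ there is $D_c\in(0,pq)$ such that $T$ has a jump for $D<D_c$ and is continuous for $D_c\le D<pq$.

*Proof.* By Lemma 2 there is a jump exactly when $\mu<\mu_*$. By Lemma 4, $\mu$ increases from $0$ to $\log\frac1q$ with $D$. $\square$

**Corollary 2** (The two ends of the curve). For fixed $p$,
$$H(p)-C(D)\sim\Big(\frac{2p^2D}{9\pi}\Big)^{1/3}\log\frac1D\quad(D\downarrow0),\qquad C(D)\sim\frac{(pq-D)^2}{4p^3q}\quad(D\uparrow pq).$$

*Proof.* The first statement follows from (9) and $\eta\sim(6p^2D/\pi)^{1/3}$.

For the second, $\lambda\to0$, so $w\to q/p$ boundedly and $T(s)\to ps$ with $|T(s)|\le|s|$. The law of $Y_\lambda$ is the image under $T$ of the density $p(1+w)\varphi$, and $E\psi(Y_\lambda)=q$. Hence
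$$\frac{\psi(T(s))-q}\lambda\to-qp^2(s^2-1),$$
with domination by a multiple of $1+s^2$. We have $\mathrm{kl}(u\|q)\le(u-q)^2/(pq)$, and $\mathrm{kl}(u\|q)\sim(u-q)^2/(2pq)$ as $u\to q$. So
$$C(D)=E\,\mathrm{kl}(\psi(Y_\lambda)\|q)\sim p^3q\lambda^2.$$
Since $C'=-\lambda$, this says that $C\to0$ and $(\sqrt C)'\to-1/(2\sqrt{p^3q})$. Integrate. $\square$

Thus $C(D)\to H(p)$ as $D\to0$, whereas $R_i(D,p)$ never exceeds $p\log\frac1p$. The missing $q\log\frac1q$ is lost in the channel decoder of [1] and its analysis, and the rule (6) recovers it.

**Corollary 3** (Compression against hiding). For fixed $p$ and $\rho>0$, as $D\to0$,
$$\frac{H(p)-C(R_D,D)}{H(p)-C(D)}\to\big(1-e^{-2\rho/p}\big)^{1/3}.$$
If $R_D$ is replaced by $R(D,p)$, the ratio tends to $0$.

*Proof.* Combine (10) with Corollary 2. For the last statement, use (2) and monotonicity in $R$, and let $\rho\to0$. $\square$

### B. Numerical results

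Take $p=0.1$, so that $H(p)\approx0.325$ nats.

- For $t=0.05$, that is $D\approx3.3\times10^{-6}$, (9) gives $0.298\le C(D)\le0.300$. The earlier bound $R_i$ is at most $0.231$.
- $R_i$ vanishes for $D\ge0.05625$, while $C(D)>0$ for all $D<0.09$.
- At $D=0.095$, complete hiding requires rate $0.05\log2\approx0.0347$. Compression alone requires at most $\frac12\log\frac pD\approx0.0256$, by [1, Proposition 3].

## IX. Conclusions and future work

We found the worst-case randomized capacity of the lossy coding channel at every distortion, together with the optimal test channel and one decoder that works for all systems. The proof of Theorem 1 uses only that $S$ has a density and $ES^2=1$, so it applies to every such amplitude law.

Under a rate constraint we found the region of complete hiding and sharp asymptotics at high rate and at low distortion. For other pairs $(R,D)$ we have only the single-letter formula (12) and the bound (7). It would be interesting to describe its minimizer, and to treat supports with memory.

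## Appendix

### A. Proof of the simple bounds

**Proof of Proposition 1.** The choice $U=L$, $r=0$ is always feasible and has value $p\Pr(|S|>L)\log\frac1p$. This proves the first claim.

For the second, take $U=L(1+\sqrt{q/p})$ and $r=q\Pr(|S|>U)$. Then $u/(u+r)=p$, so the value is $0$. The left side of the constraint is
$$E\min\{qL^2,\ p(|S|-L)_+^2\}.$$
For fixed $S$, the minimum is largest at the $L$ that makes its two terms equal, where it is $pqS^2/(\sqrt p+\sqrt q)^2$. So this choice is feasible when $D\ge pq/(1+2\sqrt{pq})$. $\square$

**Proof of Proposition 2.** By Lemma 1, $C(R,D)=0$ exactly when some feasible $Y$ is independent of $B$. For such a $Y$, (11) gives $I_1(S;Y)\le R/p$. Put $c=\sqrt{1-e^{-2R/p}}$. The Gaussian rate distortion function gives $E_1[(E_1[S|Y])^2]\le c^2$. Since $E_1Y^2=EY^2$, we get $E_1[SY]\le c\sqrt{EY^2}$. Hence
$$D_Y\ge p-2pc\sqrt{EY^2}+EY^2\ge p-p^2c^2=pq+p^2e^{-2R/p}.$$
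Equality holds for $Y=pc\,(cS+\sqrt{1-c^2}\,Z)$, which is independent of $B$ and has $I(X;Y)=R$. $\square$

### B. The shape of $T$: proof of Lemma 2

The derivative in $y$ of the objective in (3) is $2\lambda(s-\sigma(y))$, where $\sigma(y)=y/(1-\psi(y))$ is odd and has the sign of $y$. With $z=\lambda y^2$,
$$\sigma'(y)=\frac{1-e^{-\mu}e^{-z}(1+2z)}{(1-\psi(y))^2}\le\frac1\kappa,$$
and $\sigma'(y)\to1$ as $|y|\to\infty$. The function $e^{-z}(1+2z)$ increases from $1$ to $e^{\mu_*}$ on $[0,\frac12]$ and then decreases to $0$.

If $\mu\ge\mu_*$, then $\sigma$ is an increasing bijection and $T=\sigma^{-1}$ is continuous. The derivative $\sigma'$ vanishes only if $\mu=\mu_*$ and $z=\frac12$. In that case let $\tau$ be the corresponding positive value of $\sigma$. Otherwise any $\tau$ will do.

If $\mu<\mu_*$, there are $0<y_1<y_2$ such that $\sigma'$ is positive on $[0,y_1)$, negative on $(y_1,y_2)$ and positive on $(y_2,\infty)$. For $s\ge0$, the local maxima of the objective are the roots $y_-(s)\in[0,y_1)$ and $y_+(s)\in(y_2,\infty)$ of $\sigma(y)=s$. Only the first exists for $s\le\sigma(y_2)$, and only the second for $s\ge\sigma(y_1)$.

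Between these two values of $s$, the objective at $y_+$ minus the objective at $y_-$ has derivative $2\lambda(y_+-y_-)>0$. This difference is negative at $s=\sigma(y_2)$ and positive at $s=\sigma(y_1)$. So the maximizer switches from $y_-$ to $y_+$ at a single interior point $\tau$.

In all cases $T'=1/\sigma'(T)\ge\kappa$ off $\pm\tau$, and $T'\to1$ at infinity. The derivative of a monotone function is locally integrable, so $E\,T'(S)<\infty$. $\square$

### C. Proof of (23)

Let $\Lambda=\log\frac1\mu\ge5$, so that $\epsilon_0\le6e^{-3}<1$. With $a=\lambda s^2$, (16) reads $M(s)=\max_wF_a(w)$, where
$$F_a(w)=G(w)-\mu w-\frac{aw}{1+w}.$$
We first show that $F_a(w)\le\epsilon_0e^{-(a-\Lambda)/2}$ for $a\ge\Lambda$.

*Case $w\le2$.* Put $u=w/(1+w)\le\frac23$. Then $G(w)=H(u)/(1-u)\le u\log\frac eu+3u$. Hence
$$F_a(w)\le u(4-a-\log u)\le e^{3-a}\le\epsilon_0e^{-(a-\Lambda)/2}.$$

*Case $w\ge2$.* Put $x=\mu w\ge2\mu$. From $G(w)\le1+\log w+1/w$ and $w/(1+w)\ge1-1/w$,
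$$F_\Lambda(w)\le1+\log x-x+(\Lambda+1)\mu/x .$$
For $x\ge e^{-2}$ this is at most $\epsilon_0$. For $2\mu\le x\le e^{-2}$, drop the term $-x$. What remains is convex in $\log x$, and its values at the two endpoints, $\frac32+\log2-\frac\Lambda2$ and $\epsilon_0-1$, are negative. So $F_\Lambda(w)\le\epsilon_0$, and
$$F_a(w)\le\epsilon_0-\tfrac23(a-\Lambda)\le\epsilon_0e^{-(a-\Lambda)/2}.$$

This proves the second bound in (23). The first follows from the case $a=\Lambda$, because $F_a(w)+a$ is nondecreasing in $a$. $\square$
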